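\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bv}{\mathbf{v}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Fixed-$k$ Coverage for\\ Conditional Extremal Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sasaki and Wang (2022) build confidence intervals for a conditional extremal
quantile from the $k$ largest nearest-neighbor outcomes in a panel. We give a
short proof of their coverage theorem. One tail estimate, combined with the
quantile representation of order statistics, handles every $k$ and every tail
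index at once. No coupling lemma and no convergence of densities is needed. The
original proof relies on two premises that its stated conditions do not imply:
selecting the nearest neighbor preserves the conditional law of the outcome,
and the smoothness condition holds on a ball large enough to contain that
neighbor. We make both explicit and add no other assumption. Two examples show
that coverage can tend to zero when either premise is removed.

\medskip\noindent
\textbf{Keywords:} conditional extremal quantile, fixed $k$, nearest neighbor,
R\'enyi representation, tail equivalence
\end{abstract}

\section{Introduction}

Inference on a conditional quantile far in the tail has to rest on very few
observations. Extremal quantile regression (Chernozhukov, 2005) compensates
with a parametric model for the effect of the covariates. Sasaki and Wang
(2022), henceforth SW, use a panel instead. From each of $n$ time series they
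keep the outcome whose covariate is the nearest neighbor (NN) of a query point
$x_0$. To the largest $k$ of these outcomes they apply the confidence interval
(CI) of M\"uller and Wang (2017), which builds on Elliott, M\"uller, and Watson
(2015). Their Theorem~1 says that this CI has asymptotically correct
coverage.\footnote{All references to SW are to the July 2020 version of
arXiv:1909.00294. We have not compared it with the journal version.}

This note gives a simpler proof. The only earlier proof we know is that of SW,
and the savings are of three kinds. First, the NN distance is controlled
directly from the definition of mixing. This replaces two applications of the
coupling lemma of Berbee (1987), an almost sure rate, and a moment bound.
Second, one estimate of a univariate tail probability gives the joint limit of
all $k$ order statistics. SW treat $k=1$ first and then compare joint
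densities, which takes a further smoothness assumption and a local limit
theorem.\footnote{Local limit theorems for extremes generally ask for more than
a domain of attraction; see Sweeting (1985).} Third, we never choose
normalizing constants, so the sign of the tail index plays no role in the limit
theory.

The idea is the following. The selected outcomes are i.i.d.\ with a CDF $H_n$,
so the $j$-th largest can be written as $H_n^{-1}(1-\Gamma_j/\Gamma_{n+1})$,
where $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a Poisson process.
The target is $F^{-1}(1-h/n)$, where $F$ is the conditional CDF at $x_0$. If
$H_n-F=o(1/n)$ where the tail probability is of order $1/n$, then the order
statistics and the target converge together, path by path.

One qualification is essential. \emph{With its conditions read literally,
Theorem~1 of SW is false.} Its proof uses an identity for the law of the
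selected outcome that does not follow from stationarity. It also takes the
exponent in the smoothness condition to be a rate of convergence of the NN. We
record these two premises as Conditions S and R and prove the theorem with
them, for every $k$, every covariate dimension, and every compact set of tail
indices. As a by-product, we show that neither can be dropped.

The tools have precedents. The representation of order statistics is classical
(R\'enyi, 1953). Gardes, Girard, and Lekina (2010) apply it to conditional
extremes with heavy tails and a fixed design. Morozov (2023) transfers extreme
value limits to noisy panel estimates through tail equivalence, which is close
in spirit to our Lemma~\ref{lem:tail}. For i.i.d.\ data, Kaufmann and Reiss
(1992) describe the law of NN outcomes, and Bugni, Canay, and Kim (2026)
transfer coverage to them through total variation bounds. Gao, Hou, and Lin
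(2026) study NN radii under dependence. Our block inequality is standard
(Leadbetter, Lindgren, and Rootz\'en, 1983, Chapter~3). From SW we retain the
use of alternate blocks, the mean value expansion in $x$, and the device of
rescaling the Lagrangian weights.

Section~\ref{sec:main} states the theorem and the two examples, and
Section~\ref{sec:end} concludes. Appendix~\ref{app:proof} contains the whole
proof of the theorem. Appendix~\ref{app:ex} verifies the examples.

\medskip\noindent\textbf{Notation}
Write $F_x$ and $f_x$ for the CDF and density of $Y$ given $X=x\in\RR^d$, and
$F=F_{x_0}$. For a CDF $H$, put $\bar H=1-H$ and
$H^{-1}(p)=\inf\{y:H(y)\ge p\}$, so that
\begin{equation}\label{inv}
H^{-1}(1-s/n)\le u\iff n\bar H(u)\le s\qquad(0<s<n).
\end{equation}
Limits are taken as $n\to\infty$ with $T=T_n$. The letter $C$ stands for
positive constants. A scalar is added to a vector coordinatewise.

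\section{Main result}\label{sec:main}

The data are $\{Y_{it},X_{it}\}$ for $i\le n$ and $t\le T$. Fix $h>0$,
$\alpha\in(0,1)$, a compact set $\Xi\subset\RR$, and $k\ge2$ (the CI is not
defined for $k=1$). The target is $Q_n=F^{-1}(1-h/n)$.

\subsection{Overview}

We recall the three steps of SW's procedure in the form that the proof uses.

\subsubsection{Step 1: the NN subsample}

Let $t_i^*$ be the first date that minimizes $\|X_{it}-x_0\|$. Write
$X_{i,(x_0)}$ and $Y_{i,[x_0]}$ for the covariate and the outcome at that date.
The vector $\bY=(Y_{(1)},\dots,Y_{(k)})$ lists the $k$ largest of the
$Y_{i,[x_0]}$ in decreasing order. Define
\[
R_T=\min_{t\le T}\|X_{1t}-x_0\|,\qquad
H_n(y)=\EE\bigl[F_{X_{1,(x_0)}}(y)\bigr].
\]

\subsubsection{Step 2: the limit distribution}

For $s>0$ and $z\in I_\xi=\{z:1+\xi z>0\}$, let
\[
q(\xi,s)=\frac{s^{-\xi}-1}{\xi},\qquad
G_\xi(z)=e^{-(1+\xi z)^{-1/\xi}},\qquad
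\psi_\xi(z)=(1+\xi z)^{-1-1/\xi}.
\]
These are read as limits at $\xi=0$, and $\psi_\xi=0$ outside $I_\xi$. The map
$q(\xi,\cdot)$ is a decreasing bijection from $(0,\infty)$ to $I_\xi$, and
$G_\xi(q(\xi,s))=e^{-s}$.

Let $\Gamma_j$ be the partial sums of i.i.d.\ standard exponential variables,
and put $V_j=q(\xi,\Gamma_j)$. The vector $(\Gamma_1,\dots,\Gamma_k)$ has
density $e^{-s_k}$ on $\{0<s_1<\dots<s_k\}$. Hence $\bV=(V_1,\dots,V_k)$ has the
density in equation (5) of SW,
\begin{equation}\label{fV}
f_\bV(\mathbf z;\xi)=G_\xi(z_k)\prod_{j=1}^k\psi_\xi(z_j)
\quad\text{for } z_1>\dots>z_k \text{ in } I_\xi,
\end{equation}
and zero elsewhere.

\subsubsection{Step 3: the confidence interval}

Let $\Delta=\{\bv:1=v_1>\dots>v_k=0\}$. The self-normalized limits are
\[
V^q=\frac{q(\xi,h)-V_k}{V_1-V_k}\in\RR,\qquad
\bV^*=\frac{\bV-V_k}{V_1-V_k}\in\Delta .
\]
The change of variables $\mathbf z=\mu+\sigma\bv$ has Jacobian $\sigma^{k-2}$.
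Therefore $\EE_\xi[V_1-V_k\mid\bV^*=\bv]f_{\bV^*}(\bv;\xi)$ and the density of
$(V^q,\bV^*)$ are, respectively,
\begin{align*}
A_\xi(\bv)&=\int_\RR\int_0^\infty
 \sigma^{k-1}f_\bV(\mu+\sigma\bv;\xi)\,d\sigma\,d\mu,\\
B_\xi(y,\bv)&=\int_0^\infty
 \sigma^{k-1}f_\bV\bigl(q(\xi,h)+\sigma(\bv-y);\xi\bigr)\,d\sigma .
\end{align*}
Given finite nonzero measures $W$ and $\Lambda$ on $\Xi$, put
$A=\int A_\xi\,dW(\xi)$ and $B=\int B_\xi\,d\Lambda(\xi)$. The CI in equation
(9) of SW is
\begin{equation}\label{CI}
S(\bv)=\{y:A(\bv)<B(y,\bv)\},\qquad
S(\bY)=Y_{(k)}+(Y_{(1)}-Y_{(k)})\,
 S\!\left(\frac{\bY-Y_{(k)}}{Y_{(1)}-Y_{(k)}}\right),
\end{equation}
where the Lagrangian weights $\Lambda$ are chosen so that
\begin{equation}\label{cov}
\PP_\xi\bigl(V^q\in S(\bV^*)\bigr)\ge1-\alpha\quad\text{for all }\xi\in\Xi .
\end{equation}

\subsection{Conditions and main theoretical results}

The first four conditions are those of SW, with their numbering.

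\begin{description}
\item[Condition 1.1] The series $\{(Y_{it},X_{it})\}_t$ are i.i.d.\ copies of
one strictly stationary process. Its $\beta$-mixing coefficients obey
$\beta(t)=O(t^{-2-\varepsilon})$ for some $\varepsilon>0$. Near $x_0$, the
density of $X_{it}$ is continuously differentiable and bounded away from zero.

\item[Condition 1.2] There are $\xi\in\Xi$, $a_n>0$, and $b_n$ such that
$F^n(a_nz+b_n)\to G_\xi(z)$ for all $z\in I_\xi$.

\item[Condition 1.3] The density $f_x(y)$ is bounded and continuously
differentiable in $(x,y)$. There is $\eta>0$ such that, for every $C$ and every
positive $y\in I_\xi$, the thresholds $u_n=a_ny+b_n$ satisfy
\[
\sup_{\|x-x_0\|<CT^{-\eta}}
 T^{-\eta}\frac{\|\partial_xF_x(u_n)\|}{\bar F(u_n)}\to0,
\qquad
\sup_{\|x-x_0\|<CT^{-\eta}}
 T^{-\eta}\frac{\|\partial_xf_x(u_n)\|}{f_{x_0}(u_n)}\to0 .
\]

\item[Condition 1.4] $T/n\to\lambda\in(0,\infty)$.
\end{description}

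The next two appear in SW's proof but not in their statement.

\begin{description}
\item[Condition R] The exponent $\eta$ in Condition 1.3 is \emph{admissible}:
$R_T=O_p(T^{-\eta'})$ for some $\eta'>\eta$.
\end{description}

SW apply Condition 1.3 with the exponent of their Lemma~1, whose proof asserts
$R_T=o_{a.s.}(T^{-\eta})$ for all $\eta<1/3$. Whenever that assertion is true,
all those exponents are admissible. Their calculation is the one for $d=1$; in
dimension $d$ it gives $\eta<1/(3d)$. Lemma~\ref{lem:nn} below shows that
Condition 1.1 makes every $\eta<2/(3d)$ admissible.

\begin{description}
\item[Condition S] The selected outcome $Y_{i,[x_0]}$ has CDF $H_n$.
\end{description}

This is the identity that SW attribute to strict stationarity in Step~1 of
their proof. It holds under strict exogeneity,
$\PP(Y_{it}\le y\mid X_{i1},\dots,X_{iT})=F_{X_{it}}(y)$, and so in particular
under independence across $t$. Indeed, $t_i^*$ is a function of the covariates,
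so that
\[
\PP(Y_{i,[x_0]}\le y)
=\sum_{t\le T}\EE\bigl[\mathbf 1[t_i^*=t]\,F_{X_{it}}(y)\bigr]=H_n(y).
\]

\begin{theorem}\label{thm}
(i) Under Conditions 1.1--1.4, R, and S, we have
$(\bY-b_n)/a_n\overset{d}{\to}\bV$, and every $\Lambda$ that satisfies
\eqref{cov} gives
\[
\liminf_{n\to\infty}\PP\bigl(Q_n\in S(\bY)\bigr)\ge1-\alpha .
\]
(ii) Suppose $A$ is finite. For any probability measure $\tilde\Lambda$ on
$\Xi$, the weights $\Lambda=c\tilde\Lambda$ satisfy \eqref{cov} for all large
$c$.
\end{theorem}

Finiteness of $A$ is implicit in the definition of the CI. Without it,
Lemma~\ref{lem:open} shows that \eqref{CI} is empty for every $\Lambda$. It
holds when $\Xi\subset(-\infty,1)$, because then
$\int_\Delta A=\int\EE_\xi[V_1-V_k]\,dW(\xi)<\infty$. This includes SW's choice
$\Xi=[-1/2,1/2]$.

The proof uses less than is assumed. Strong mixing at the same rate is enough.
Of the limits in Condition 1.3, only the first is used, and only for one value
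of $y$.

\subsection{Why Conditions R and S cannot be dropped}

In both examples, $d=1$, $x_0=0$, and $\Xi=[-1/2,1/2]$. We suppress the index
$i$. All driving sequences are i.i.d.\ and mutually independent.

\begin{description}
\item[Example 1 (Informative selection)] Let $e_t$ be fair coin flips. Call $t$
\emph{marked} if $(e_t,e_{t+1},e_{t+2})=(1,0,0)$, so that marked dates are at
least three apart. Let $U_t$ and $Z_t$ be standard normal, let $\rho_t$ be
uniform on $(1/3,1/2)$, and let $Z_t'$ have a smooth density $g$ that vanishes
outside $[0,1]$. Put
\[
X_t=\begin{cases}\rho_tU_{t'}&\text{if $t$ is adjacent to a marked date $t'$,}\\
U_t&\text{otherwise,}\end{cases}
\qquad
Y_t=\begin{cases}Z_t&\text{if $t$ is marked,}\\ Z_t'&\text{otherwise.}\end{cases}
\]
Large outcomes occur only at marked dates, and such a date always has a
neighbor whose covariate is closer to $x_0$.

\item[Example 2 (Smoothness on too small a ball)] Let $X_t$ be uniform on
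$(-1,1)$, let $Z_t$ be Student-$t$ with two degrees of freedom, and let $E_t$ be
standard exponential. Put $Y_t=\min\{Z_t,(E_t/X_t^2)^{1/10}\}$. Outcomes as
large as the target require covariates much closer to $x_0$ than any in the
sample.
\end{description}

\begin{proposition}\label{prop}
Let Condition 1.4 hold. Example 1 satisfies Conditions 1.1--1.3 and R.
Example 2 satisfies Conditions 1.1--1.3 and S. In both,
$\PP(Q_n\in S(\bY))\to0$ for every choice of $k$, $h$, $W$, and $\Lambda$.
\end{proposition}

\section{Concluding remarks}\label{sec:end}

The validity of SW's interval comes down to one fact: the selected outcome and
the conditional law at $x_0$ have the same tail up to $o(1/n)$. Mixing keeps the
NN close to $x_0$, and smoothness makes that closeness sufficient. Neither
prevents the selection itself from being informative about the outcome. When
outcomes can affect covariates at other dates, Condition S, or its asymptotic
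form in Remark~\ref{rem}, has to be checked separately.

\appendix
\section{Appendix}

\subsection{Proofs}\label{app:proof}

Three lemmas precede the proof of Theorem~\ref{thm}. They concern the NN
distance, the tail of $H_n$, and the shape of the CI.

\begin{lemma}\label{lem:nn}
Under Condition 1.1, (a) $R_T=O_p(T^{-2/(3d)})$, and (b)
$\PP(R_T\ge cT^{-\eta})=O(T^{-2})$ for every admissible $\eta$ and every $c>0$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:nn}}
We use only that $|\PP(D\cap D')-\PP(D)\PP(D')|\le\beta(t)$ when $D$ depends on
the series up to some date and $D'$ on the series from $t$ periods later.

(a) Let $N$ count the dates $t\le T$ with $\|X_{1t}-x_0\|<r$. Each of these
events has the same probability $p$, and $p\ge r^d/C$ for small $r$. Their
covariance at lag $t$ is at most $\min\{p,\beta(t)\}\le\sqrt{p\beta(t)}$. Since
$\sum_t\sqrt{\beta(t)}<\infty$, we get $\operatorname{Var}N\le CT\sqrt p$.
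Chebyshev's inequality now gives
\[
\PP(R_T\ge r)=\PP(N=0)\le\frac{\operatorname{Var}N}{(Tp)^2}
\le\frac{C}{Tr^{3d/2}} .
\]

(b) Put $r=cT^{-\eta}$, $J=\lceil2\log_2T\rceil$, and $L=\lfloor T/(2J)\rfloor$.
As $L^{\eta'}r\to\infty$, we have $\PP(R_L\ge r)\le1/2$ for large $T$. Cut the
first $2JL$ dates into blocks of length $L$. If $R_T\ge r$, none of the $J$ odd
blocks has a covariate at distance less than $r$ from $x_0$. Splitting off
these blocks one at a time gives
\[
\PP(R_T\ge r)\le\PP(R_L\ge r)^J+J\beta(L)
\le T^{-2}+CT^{-2-\varepsilon}(\log T)^{3+\varepsilon}.\qquad\blacksquare
\]

\begin{lemma}\label{lem:tail}
Let $z_n(s)=a_nq(\xi,s)+b_n$. Under Conditions 1.1--1.4 and R, for every $s>0$,
\[
n\bar F(z_n(s))\to s\qquad\text{and}\qquad n\bar H_n(z_n(s))\to s .
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:tail}}
The first limit follows by taking logarithms in $F^n(z_n(s))\to e^{-s}$.

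Fix one sequence $u_n$ from Condition 1.3. By the first limit, $n\bar F(u_n)$
tends to some $\tau\in(0,\infty)$. The mean value theorem and Conditions
1.3--1.4 then give
\[
\delta_n:=\sup_{\|x-x_0\|<n^{-\eta}}|F_x(u_n)-F(u_n)|=o(1/n).
\]
Reindexing this one sequence reaches every tail level. Given $s>0$, let
$m=\lceil n\tau/s\rceil$ and $w_n(s)=u_m$, so that $n\bar F(w_n(s))\to s$. Split
the expectation that defines $H_n$ according to whether $R_T<m^{-\eta}$. Since
$m$, $n$, and $T$ are of the same order, Lemma~\ref{lem:nn}(b) yields
\[
|H_n(u_m)-F(u_m)|\le\delta_m+\PP(R_T\ge m^{-\eta})=o(1/n).
\]
Thus $n\bar H_n(w_n(s))\to s$ for every $s>0$.

Finally, let $0<s_1<s<s_2$. Comparing the limits of $n\bar F$ shows that
$w_n(s_2)<z_n(s)<w_n(s_1)$ for large $n$. So all limit points of
$n\bar H_n(z_n(s))$ lie in $[s_1,s_2]$. Let $s_1,s_2\to s$. $\blacksquare$

\begin{lemma}\label{lem:open}
The set $\mathcal O_\Lambda=\{(y,\bv):A(\bv)<B(y,\bv)\}$ is open in
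$\RR\times\Delta$. The function $A$ is either finite everywhere or infinite
everywhere.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:open}}
The density \eqref{fV} is continuous on an open set and zero elsewhere, so it is
lower semicontinuous. By Fatou's lemma, so is $B$. For $A$, we claim that if
$\bv,\bv'\in\Delta$ and $c\ge1$ satisfy
\begin{equation}\label{comp}
v_j'\ge v_j/c\quad\text{and}\quad 1-v_j'\ge(1-v_j)/c\qquad\text{for all }j,
\end{equation}
then $A_\xi(\bv')\le c^kA_\xi(\bv)$ for every $\xi$.

If $\xi\ge-1$, then $\psi_\xi$ is nonincreasing on $[\mu,\infty)$ for each
$\mu\in I_\xi$. Hence
$f_\bV(\mu+\sigma\bv';\xi)\le f_\bV(\mu+(\sigma/c)\bv;\xi)$, and rescaling
$\sigma$ proves the claim. If $\xi<-1$, both integrands vanish unless $\mu$ and
$\mu+\sigma$ lie in $I_\xi$. In that case, replacing $v_j$ by $v_j'$ in
\[
1+\xi(\mu+\sigma v_j)=(1-v_j)(1+\xi\mu)+v_j\bigl(1+\xi(\mu+\sigma)\bigr)
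\]
multiplies this quantity by at least $1/c$. The exponent of $\psi_\xi$ lies in
$(-1,0)$, so each of the $k$ factors $\psi_\xi$ is multiplied by at most $c$.
The claim follows again.

Integrating over $\xi$ gives $A(\bv')\le c^kA(\bv)$. As $\bv'\to\bv$ we may take
$c\to1$ in \eqref{comp}. So $A$ is upper semicontinuous, and
$\mathcal O_\Lambda$ is open. Any two points of $\Delta$ satisfy \eqref{comp}
for some $c$, which gives the second assertion. $\blacksquare$

\paragraph{Proof of Theorem \ref{thm}}
We use the classical fact that $(\Gamma_j/\Gamma_{n+1})_{j\le n}$ is distributed
as the increasing order statistics of $n$ independent uniform variables on
$(0,1)$.

\medskip\noindent\textbf{Step 1 (the limit).}
The selected outcomes are i.i.d.\ with CDF $H_n$, by Conditions 1.1 and S. Part
(i) concerns only the law of $\bY$ for each $n$, so we may take
\[
Y_{(j)}=H_n^{-1}(1-\Gamma_j/\Gamma_{n+1}),\qquad j=1,\dots,k .
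\]
By \eqref{inv},
\[
\frac{Y_{(j)}-b_n}{a_n}\le q(\xi,s)
\iff n\bar H_n(z_n(s))\le\frac{n\Gamma_j}{\Gamma_{n+1}} .
\]
Work on the almost sure event that $\Gamma_{n+1}/n\to1$. By
Lemma~\ref{lem:tail}, the two sides of the last inequality tend to $s$ and
$\Gamma_j$. It therefore holds eventually if $s<\Gamma_j$ and fails eventually
if $s>\Gamma_j$. The same reasoning applies to $Q_n$, with $F$ in place of $H_n$
and $h$ in place of $n\Gamma_j/\Gamma_{n+1}$. Since $q(\xi,\cdot)$ is
continuous,
\begin{equation}\label{lim}
\frac{\bY-b_n}{a_n}\to\bV\quad\text{almost surely},\qquad
\frac{Q_n-b_n}{a_n}\to q(\xi,h).
\end{equation}

\medskip\noindent\textbf{Step 2 (coverage).}
The event $Q_n\in S(\bY)$ says that
\[
\left(\frac{Q_n-Y_{(k)}}{Y_{(1)}-Y_{(k)}},\
\frac{\bY-Y_{(k)}}{Y_{(1)}-Y_{(k)}}\right)\in\mathcal O_\Lambda .
\]
By \eqref{lim}, this pair converges almost surely to $(V^q,\bV^*)$ in
$\RR\times\Delta$. Because $\mathcal O_\Lambda$ is open, Fatou's lemma and
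\eqref{cov} give
\[
\liminf_n\PP\bigl(Q_n\in S(\bY)\bigr)
\ge\PP_\xi\bigl((V^q,\bV^*)\in\mathcal O_\Lambda\bigr)\ge1-\alpha .
\]
This proves (i).

\medskip\noindent\textbf{Step 3 (the weights).}
We have $B_\xi(y,\bv)>0$ for all $\xi$, $y$, and $\bv$. Indeed, $q(\xi,h)$ lies
in the open interval $I_\xi$, so the integrand is positive for small $\sigma$.
Since $A$ is finite, $\mathcal O_{c\tilde\Lambda}$ increases to
$\RR\times\Delta$ as $c\to\infty$. Hence the sets
\[
\Xi_c=\bigl\{\xi\in\Xi:
\PP_\xi\bigl((V^q,\bV^*)\in\mathcal O_{c\tilde\Lambda}\bigr)>1-\alpha\bigr\}
\]
increase to $\Xi$. For fixed $(\Gamma_j)$, the pair $(V^q,\bV^*)$ is continuous
in $\xi$. So each $\Xi_c$ is open in $\Xi$, by Fatou's lemma as in Step~2.
Compactness gives $\Xi_c=\Xi$ for all large $c$, which proves (ii).
$\blacksquare$

\begin{remark}\label{rem}\rm
Let $H_n^*$ be the actual CDF of $Y_{i,[x_0]}$. Step~1 works with $H_n^*$ in
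place of $H_n$ as soon as
\begin{equation}\label{weakS}
H_n^*(z_n(s))-H_n(z_n(s))=o(1/n)\quad\text{for every }s>0 .
\end{equation}
Conversely, $(\bY-b_n)/a_n\overset{d}{\to}\bV$ implies
$H_n^*(z_n(s))^n\to e^{-s}$, and then \eqref{weakS} follows from
Lemma~\ref{lem:tail}. Thus, under Conditions 1.1--1.4 and R, the proof covers
every process for which SW's extreme value limit is true.
\end{remark}

\subsection{Verification of the examples}\label{app:ex}

This subsection is not needed for Theorem~\ref{thm}. We first bound how far the
CI can reach above the data.

\begin{lemma}\label{lem:K}
There is $K\ge1$ such that $S(\bv)\subset(-\infty,K]$ for all $\bv\in\Delta$.
Consequently, $S(\bY)\subset(-\infty,KY_{(1)}]$ whenever $Y_{(k)}\ge0$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:K}}
For small $\delta>0$, the functions $G_\xi$ and $\psi_\xi$ are bounded away from
zero on $[0,2\delta]$, uniformly over $\xi\in\Xi$. Restricting the integral
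$A_\xi$ to $\mu,\sigma\in(0,\delta)$ shows that $\inf_\Delta A>0$.

Now let $y\ge1$. In $B_\xi$, substitute $q(\xi,h)-\sigma y=q(\xi,s)$ with $s>h$.
All coordinates of the argument of $f_\bV$ then lie in $[q(\xi,s),q(\xi,h)]$.
The function $\psi_\xi$ is monotone on $I_\xi$, and
$\psi_\xi(q(\xi,s))=s^{1+\xi}=1/|\partial_sq(\xi,s)|$. Therefore
\[
B_\xi(y,\bv)\le y^{-k}\int_h^\infty
\Bigl[\bigl(q(\xi,h)-q(\xi,s)\bigr)\max\{s^{1+\xi},h^{1+\xi}\}\Bigr]^{k-1}
e^{-s}\,ds .
\]
The bracket grows at most polynomially in $s$, uniformly over $\xi\in\Xi$. So
$B(y,\bv)\le Cy^{-k}$, which is below $\inf_\Delta A$ for large $y$.
$\blacksquare$

\paragraph{Proof of Proposition \ref{prop}}
\emph{Example 1.} The pair $(Y_t,X_t)$ is a fixed function of the driving
variables at dates $t-1,\dots,t+3$. So the process is stationary, with
$\beta(t)=0$ for $t\ge5$. Let $\phi$ and $\Phi$ be the standard normal density
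and CDF. Then
\[
f_X(x)=\tfrac34\phi(x)+\tfrac14\EE[\phi(x/\rho_t)/\rho_t],\qquad
f_x=\pi(x)\phi+(1-\pi(x))g,
\]
where $\pi=\phi/(8f_X)$ is smooth and positive. For $y>1$ we have
$\bar F_x(y)=\pi(x)\bar\Phi(y)$. Hence Condition 1.2 holds with $\xi=0$, and
$Q_n\to\infty$. For large $n$, both ratios in Condition 1.3 equal
$|\pi'(x)|/\pi(0)$, which is bounded near zero. So Condition 1.3 holds for every
$\eta>0$, including the admissible ones.

If $T\ge2$, every marked date $t\le T$ has a neighbor $t''\in\{1,\dots,T\}$, and
$|X_{t''}|=\rho_{t''}|X_t|<|X_t|$ almost surely. A marked date is thus never
selected, and all selected outcomes lie in $[0,1]$. By Lemma~\ref{lem:K},
coverage is zero as soon as $Q_n>K$.

\medskip
\emph{Example 2.} The data are i.i.d., so Conditions 1.1 and S hold. Here $F$ is
the Student-$t$ CDF, with density $f$. Thus $\xi=1/2$, both $u_n$ and $Q_n$ are
of exact order $n^{1/2}$, and $\bar F(u)/f(u)=O(u)$ as $u\to\infty$. With
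$y_+=\max\{y,0\}$,
\[
\bar F_x(y)=\bar F(y)e^{-x^2y_+^{10}},\qquad
f_x(y)=\bigl(f(y)+10x^2y_+^9\bar F(y)\bigr)e^{-x^2y_+^{10}} .
\]
This density is bounded and continuously differentiable on $(-1,1)\times\RR$.
For $|x|<CT^{-3}$ we have $x^2u_n^{10}=O(1/n)$, and both ratios in Condition 1.3
are $O(|x|u_n^{10})=O(n^2)$. So Condition 1.3 holds with $\eta=3$.

On the other hand,
\[
\PP\Bigl(\max_{i,t}Y_{it}>n^{0.45}\Bigr)
\le nT\int_0^1e^{-x^2n^{4.5}}dx\le Tn^{-1.25}\to0 .
\]
The selected outcomes are independently positive with probability $1/2$, so
$\PP(Y_{(k)}\ge0)\to1$. By Lemma~\ref{lem:K},
$S(\bY)\subset(-\infty,Kn^{0.45}]$ with probability tending to one. This set
excludes $Q_n$ for large $n$. $\blacksquare$

\end{document}
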